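# Label Ranking through Score Noise: Almost Linear Time under Every Feature Distribution

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Label Ranking (LR) one learns to map $d$ features to an ordering of $k$ labels. Fotakis, Kalavasis and Psaroudaki model this ordering by sorting noisy scores, each depending on $r$ features. Their efficient algorithms need noiseless, complete rankings and conditions that tie the scores to the feature distribution. We show that, for generic scores, noise can replace those conditions. Suppose the affine part of each score is slightly perturbed at random. Then, for any fixed $r$ and $\kappa>0$, the ranking function can be learned from $d^{\kappa}$ noisy, incomplete rankings in time $d^{1+\kappa}$, up to factors polynomial in the other parameters. The feature distribution is arbitrary, and the noise is unknown apart from bounds on its density. Without noise, the same instances contain worst-case junta learning, for which only time $d^{\Omega(r)}$ is known. At fixed accuracy, our result extends to real features, ensemble scores, feature-dependent noise and top-label feedback. Perturbations of size $d^{-o(1)}$ suffice, and a statistical query lower bound shows that this threshold is sharp.

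## 1 Introduction

Label Ranking asks for a rule that orders a fixed set of labels according to the features of an instance. Fotakis, Kalavasis and Psaroudaki (2021), henceforth FKP, proposed a nonparametric model for studying its computational complexity. Each label has an unknown score function, and an example lists some of the labels in decreasing order of their noisy scores. FKP suggest that sparsity of the scores helps explain why LR is tractable in high dimensions.

Sparsity alone is not enough. A ranking of two labels can encode any Boolean function of $r$ among $d$ variables (an $r$-*junta*), and no algorithm with running time $d^{o(r)}$ is known for learning these. The usual way around this barrier is to restrict the feature distribution. We leave the distribution arbitrary and ask only that a few coefficients of the scores are not tuned against it, in the manner of smoothed analysis (Spielman and Teng, 2004).

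**Definition 1 (Smoothed Distribution-free Nonparametric LR).** An adversary fixes a distribution $\mathcal D_x$ on $\mathbb X\subseteq[-1,1]^d$, a feedback mechanism, and base scores $\bar m_i:\mathbb X\to[0,1]$, $i\in[k]$. The function $\bar m_i$ depends only on the coordinates in a set $S_i$. Afterwards the scores are set to
$$m_i(x)=\bar m_i(x)+t_{i0}+\sum_{s\in S_i}t_{is}x_s .$$
The $t$'s are independent and uniform on $[-\rho,\rho]$, with $\rho(|S_i|+1)\le 1/8$. They are drawn once and, like the adversary's choices, are hidden from the learner. The target is $h(x)=\operatorname{argsort}(\mathbf m(x))$.

- The oracle $\mathrm{Ex}(\mathbf m,\mathcal E)$ draws $x\sim\mathcal D_x$ and $\xi\sim\mathcal E$ independently and returns $(x,\operatorname{argsort}(\mathbf m(x)+\xi))$. We write $\mathrm{Ex}(\mathbf m)$ when $\xi=0$.
- The oracle $\mathrm{Ex}(\mathbf m,\mathcal E,\mathcal M)$ also deletes a random set of labels, which may depend on $x$ but is independent of $\xi$ given $x$. It reveals only the relative order of the remaining labels.

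The oracles are those of FKP. The interactions between features, the overlaps between the sets $S_i$, and the dependence among the features all remain adversarial.

### 1.1 Problem Formulation and Contribution

FKP pose a computational problem and a statistical one. They treat the former theoretically only for $\mathrm{Ex}(\mathbf m)$, and leave noisy and incomplete rankings open. Exhaustive search takes time $d^{O(r)}$, so the substantive question is the following.

**Problem 1 (Computational).** Learn $h$ from noisy, incomplete rankings under every $\mathcal D_x$, using far fewer than $d$ samples, with a running time whose exponent in $d$ does not depend on $r$.

**Contribution 1.** We solve Problem 1 in the model of Definition 1, with an exponent arbitrarily close to one (Theorem 1). The entire predicted ranking is correct on all but an $\varepsilon$ fraction of the inputs. The same efficient algorithm therefore solves the statistical problem of FKP for these instances.

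**Contribution 2.** At fixed accuracy, it suffices that the feedback responds monotonically to the scores (Theorem 2). The noise may depend on all $d$ features, so the observed probabilities need not be sparse or simple in any other sense.

**Contribution 3.** We show that both noise and perturbation are needed (Theorem 3). For statistical query algorithms, a perturbation of size $d^{-c}$ is too small, for every constant $c>0$.

### 1.2 Related Work

**Comparison to Previous Work.** FKP study greedy trees on noiseless rankings, building on the regression guarantees of Syrgkanis and Zampetakis (2020). Fotakis, Kalavasis, Kontonis and Tzamos (2022) handle noisy rankings efficiently when the scores are linear and the features Gaussian. Clémençon, Korba and Sibony (2018) and Vogel and Clémençon (2020) obtain statistical rates through empirical risk minimization. We use the pairwise decomposition of Hüllermeier et al. (2008).

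**Juntas and Smoothed Analysis.** The known worst-case algorithms for juntas take time $d^{\Omega(r)}$, even under the uniform distribution (Mossel et al., 2004; Valiant, 2015). Hardness is supported by statistical query bounds (Blum et al., 1994) and, for growing $r$, by lattice assumptions (Vardi, 2026). Polynomial time is possible under smoothed product distributions (Kalai and Teng, 2008; Brutzkus et al., 2020) and smoothed Markov random fields (Chandrasekaran and Klivans, 2025). Kocaoglu et al. (2014) perturb the coefficients of a sparse polynomial under the uniform distribution.

Closest in spirit is the work of Chandrasekaran, Meka and Stavropoulos (2025). They allow an arbitrary design for sparse *linear* regression with a *random support*, and they also isolate a small subspace that approximates many columns. Here the supports are adversarial, and nonlinear scores are seen through an unknown nonlinear channel. We know of no published $d^{o(r)}$-time algorithm in this setting, even for $k=2$.

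### 1.3 Notation

On $\mathbb R^n$ we use $\langle u,v\rangle=\frac1n\sum_p u(p)v(p)$, the associated norm and distance, and $\|u\|_1=\frac1n\sum_p|u(p)|$. Vectors are multiplied coordinatewise. The orthogonal projection onto $U$ is $\Pi_U$, and $\chi_S(x)=\prod_{s\in S}x_s$.

For $\Gamma:\{\pm1\}^q\to[-1,1]$, the multilinear extension $\widetilde\Gamma(c_1,\dots,c_q)$ is the expectation of $\Gamma$ on independent signs with means $c_1,\dots,c_q$. We apply it to vectors coordinatewise.

Running times count real arithmetic operations, with Gaussian sampling and symmetric eigendecomposition at polynomial cost. The learner knows the numerical parameters in the theorems.

## 2 Our Results

### 2.1 Noisy Oracle with Complete or Incomplete Rankings

**Condition 1.** Let $\mathbb X=\{\pm1\}^d$. For all $i\ne j$ the following hold.

1. (Sparsity) $|S_i|\le r$.
2. (Spread Noise) The distribution function $F_{ij}$ of $\xi_j-\xi_i$ satisfies $F_{ij}(0)=1/2$ and has a density between $1/\alpha$ and $\alpha$ on $[-2,2]$.
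3. (Deletion Tolerance) For every $x$, the labels $i$ and $j$ both survive with probability at least $\phi$.

Item 2 covers Plackett–Luce noise and centered Gaussian noise with any nonsingular covariance. The interval $[-2,2]$ serves only to contain all score differences. Item 3 is taken from FKP, and $\phi=1$ gives complete rankings. By Item 2, $i$ precedes $j$ with probability above $1/2$ exactly when $m_i(x)>m_j(x)$. Hence $h$ is also the Kendall tau median $h^\star$ of FKP's statistical problem.

**Theorem 1 (Noisy and Incomplete LR).** For all $r,\alpha$ and $\kappa>0$ there is a constant $C$ with the following property. Let $\varepsilon,\delta\in(0,1)$ and $P=k/(\rho\phi\varepsilon\delta)$. Under Condition 1, for every $\mathcal D_x$, Algorithm 1 draws at most $d^\kappa P^C$ samples from $\mathrm{Ex}(\mathbf m,\mathcal E,\mathcal M)$ and outputs $\widehat h$ with
$$\Pr_{x\sim\mathcal D_x}\big[\widehat h(x)\ne h(x)\big]\le\varepsilon .$$
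This holds with probability at least $1-\delta$ over the perturbation, the samples and the algorithm. Constructing $\widehat h$, and evaluating it at a point, take time $d^{1+\kappa}P^C$.

Thus the exponent of $d$ can be brought arbitrarily close to one whenever $P=d^{o(1)}$. The result concerns this exponent and is not a practical procedure. The constant $C$ grows very quickly with $r,\alpha$ and $1/\kappa$, the sample size is not logarithmic in $d$, and the algorithm is not a greedy tree.

> **Algorithm 1.** Store the samples and all random choices. On input $x$, do the following for each pair $i<j$.
> 1. Take $n-1$ examples containing both labels, and insert $x$ among them without a response (Lemma 1).
> 2. Run Algorithm 2 a constant number of times, with rapidly increasing accuracy. Multiply the resulting subspaces to obtain a space $V$ (Lemma 3).
> 3. Estimate the comparison probability by repeated least squares in $V$ on the level sets of the current estimate (Lemma 4). Declare the likelier winner at $x$.
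>
> Output the labels sorted by their number of wins.

### 2.2 Feature-Dependent Noise and General Feedback

**Condition 2.** Let $\mathbb X=[-1,1]^d$, $\alpha\ge1$ and $\phi\in(0,1]$.

1. (Ensemble Scores) Each $\bar m_i$ is a convex combination of any number of functions $\mathbb X\to[0,1]$. Each of these is $\alpha$-Lipschitz in the maximum norm and depends on at most $r$ coordinates of $S_i$.
2. (Monotone Feedback) Each example yields statistics $y_{ij}=-y_{ji}\in[-1,1]$ with $\mathbf E[y_{ij}\mid x]=\Phi_{ij}(x,\mathbf m(x))$. The functions $\Phi_{ij}=-\Phi_{ji}$ are unknown and are fixed before the perturbation. For $v\in[-1/8,9/8]^k$, the value $\Phi_{ij}(x,v)$ is zero when $v_i=v_j$, and its difference quotients in $v_i$ lie in $[\phi/\alpha,\phi\alpha]$.

Item 1 includes all forests of bounded depth on binary features. The size of $S_i$ is limited only by Definition 1.

Item 2 places no further restriction on the dependence on $x$. It covers complete rankings whose noise law varies with $x$, provided the Spread Noise condition holds for each $x$. It also covers observing only the top label, drawn with probabilities $\pi_i\propto e^{b(x)m_i(x)}$ for an arbitrary unknown $b(x)\in[1/2,2]$. Indeed, take $y_{ij}=\mathbf 1\{i\text{ is top}\}-\mathbf 1\{j\text{ is top}\}$. Its mean has derivative $b\pi_i(1-\pi_i+\pi_j)=\Theta(1/k)$ in $m_i$, so we may take $\phi=1/k$.

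We measure the error by
$$\operatorname{reg}(\widehat h)=\frac1{k^2}\,\mathbf E_{x}\sum_{i<j}|m_i(x)-m_j(x)|\;\mathbf 1\{\widehat h(x)\text{ and }h(x)\text{ disagree on }i,j\}.$$
For complete rankings, this is the normalized excess Kendall tau risk up to a factor $O(\alpha)$.

**Theorem 2 (LR from Monotone Feedback).** For all $r,\alpha$ and $\varepsilon,\kappa>0$ there is a constant $C$ with the following property. Let $P=k/(\rho\phi)$. Under Condition 2, for every $\mathcal D_x$, an algorithm using $d^\kappa P^C$ samples outputs $\widehat h$ with $\mathbf E\operatorname{reg}(\widehat h)\le\varepsilon$. Construction and evaluation take time $d^{1+\kappa}P^C$.

### 2.3 Noiseless Oracle and Small Perturbations

A statistical query (SQ) with tolerance $\tau\le1$ returns the expectation of a $[-1,1]$-valued function of an example, up to additive error $\tau$.

**Theorem 3 (Lower Bounds).** Let $k=2$, $\mathbb X=\{\pm1\}^d$, $3\le r\le d$ and $\rho(r+1)\le1/8$.

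1. Learning smoothed $r$-sparse instances from $\mathrm{Ex}(\mathbf m)$ is at least as hard as PAC learning worst-case $r$-juntas.
2. Suppose an SQ algorithm makes $Q\ge1$ queries of tolerance $\tau$. Suppose that it reaches error $1/4$, with probability at least $1/2$, on every instance satisfying Condition 1 with $\alpha=4$ and $\phi=1$. Then
$$Q/\tau^2=\Omega_r\big(\min\{d,1/\rho\}^{\,r-2}\big).$$

By Part 1, the noise is what makes Theorem 1 possible. By Part 2, the degree in $1/\rho$ must grow with $r$ for SQ algorithms.

**Remark 1.** The approximate submodularity condition of FKP does not remove the obstacle in Part 1 when it is imposed on the scores. Take uniform features, a uniformly random set $S$ of size $r\ge2$, and
$$m_1=\tfrac12+\tfrac14\chi_S+\tfrac1{8r}\sum_{s\in S}x_s,\qquad m_2=\tfrac12 .$$
Revealing a new relevant feature lowers the mean squared error of $m_1$ by $1/(64r^2)$, plus $1/16$ if it completes $S$. So their condition holds with constant $1+4r^2$, yet the ranking is $\chi_S$.

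The first relevant feature chosen by a Level-Splits tree would also be chosen if the other relevant columns were deleted. After that deletion, the columns are i.i.d. and independent of the responses. A tree of depth $H$ therefore uses a relevant feature with probability at most $rH/(d-r+1)$. Thus Theorem 1 of FKP needs its hypotheses to hold for the label *positions*, which their trees fit, rather than for the scores.

## 3 Technical Overview

**Proof Sketch of Theorem 1.** Fix two labels, and let $f\in\mathbb R^n$ list the expected outcomes of their comparison on the sample. Under an arbitrary distribution, irrelevant features may be as strongly correlated with $f$ as relevant ones. We therefore look for a small subspace that represents the relevant features, without trying to identify them.

When $t_{is}$ increases, $f$ moves in the direction $w\cdot x_s$, where $w$ is an unknown vector of positive noise densities. After rescaling, this direction lies in a convex box that depends only on $x_s$. There is one such box for each feature.

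Our geometric lemma says that any family of convex sets splits into two parts. Those in the first part come close to one small subspace. Those in the second have linear tests that are positive on the whole set, and any fixed vector is nearly orthogonal to most of these tests. We discard every candidate whose test is close to zero on $f$, which removes most of the second part. A relevant candidate is rarely discarded, because its test increases with $t_{is}$.

We then repeat on the survivors. The new tests depend on $f$, so we add Gaussian noise to ensure that each round uses only a further block of the digits of $t_{is}$. Controlling adaptivity by noise is an idea from adaptive data analysis (Dwork et al., 2015). The conclusion resembles the tangent fields of Alberti, Csörnyei and Preiss (2010): a typical point of a curve constrains the direction of the curve.

It remains to multiply the approximate features. Mean-square approximations can have large peaks, so their products need not be accurate. We make each factor accurate enough to absorb the peaks of all earlier factors. Majority votes then remove the unknown weights $w$, as in robust polynomials (Buhrman et al., 2007). This yields a weak learner, which we boost on level sets following Kalai (2004) and Globus-Harris et al. (2023).

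**Proof Sketch of Theorem 2.** Moving a slope and an intercept together gives the direction $w\cdot(x_s-\theta)$, and hence access to thresholds of real features. The argument above never uses any structure of $w$. We approximate the ensemble by sampling a constant number of its members, and finish with one convex program.

## A Main Theoretical Results: Statements and Proofs

### A.1 Reduction to Gaussian Observations

Fix a design $x^{(1)},\dots,x^{(n)}$, and identify each function on $\mathbb X$ with its vector of values. A *$\tau$-observation* of $f$ is $f+\tau W$, where $W$ has independent $N(0,n)$ coordinates. Thus $\langle v,W\rangle\sim N(0,\|v\|^2)$ and $\mathbf E\|\Pi_VW\|^2=\dim V$.

A *$K$-procedure* sees the design and at most $K$ independent observations, with noise levels at least $1/K$. It runs in time $d\cdot\operatorname{poly}(n,K)$, where the degree is an absolute constant.

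**Lemma 1.** Let $(x,y)$ be a random pair with $|y|\le1$, and let $f(x)=\mathbf E[y\mid x]$. Given $n-1$ independent examples, a $K$-procedure with output $\widehat f\in[-1,1]^n$ yields a randomized predictor $\widehat F$, evaluable in time $d\cdot\operatorname{poly}(n,K)$. For every loss $\mathcal L$ with values in $[0,2]$,
$$\mathbf E\,\mathcal L(x,\widehat F(x))\le \mathbf E\,\frac1n\sum_p\mathcal L\big(x^{(p)},\widehat f(p)\big)+\frac{6K^3}{\sqrt n}.$$
On the right, the design is i.i.d. and the procedure receives true observations of $f$.

*Proof.* Insert the test point at a uniformly random position $p_0$ with response $0$, and let $y$ be the response vector. Give the procedure $K$ independent $(1/K)$-observations of $y$, adding more noise when it asks for a higher level. Return $\widehat f(p_0)$.

Fix the design and $p_0$, and compare these observations with observations of $f$. The deviations from their average are independent of the average and have the same law in both cases. So it suffices to compare the averages, whose Gaussian part has variance $\sigma^2=n/K^3$ in each coordinate.

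For $p\ne p_0$, let $e,e'$ be independent copies of $y(p)-f(p)$. The product $ee'$ has mean zero and lies in $[-4,4]$. A Gaussian integral and Hoeffding's lemma give
$$1+\chi^2=\mathbf E\exp(ee'/\sigma^2)\le\exp(8/\sigma^4)$$
for this coordinate. Its KL divergence is therefore at most $8/\sigma^4$. Coordinate $p_0$ contributes at most $1/(2\sigma^2)$. The total is at most $9K^6/n$, so the total variation distance is at most $3K^3/\sqrt n$ by Pinsker's inequality.

With true observations, $p_0$ is independent of the design and of the output. Averaging over $p_0$ proves the claim. ∎

### A.2 The Direction Problem

Let $\mathcal C_1,\dots,\mathcal C_N$, with $N\ge2$, be known nonempty compact convex subsets of the unit ball of $\mathbb R^n$. We assume that linear functions can be minimized over them in time $\operatorname{poly}(n)$.

**Lemma 2 (A Subspace or Tests).** Let $A\subseteq[N]$, $\eta\in(0,1)$ and $T\in\mathbb N$. In time $|A|\operatorname{poly}(n,T,1/\eta)$ one can find a subspace $U$ of dimension at most $T^2$, a set $A'\subseteq A$, and vectors $(\psi_\nu)_{\nu\in A'}$ of norm at most one, such that:

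1. $\operatorname{dist}(U,\mathcal C_\nu)\le\eta$ for all $\nu\in A\setminus A'$;
2. $\langle\psi_\nu,c\rangle\ge\eta/2$ for all $\nu\in A'$ and $c\in\mathcal C_\nu$;
3. $\sum_{\nu\in A'}\langle\psi_\nu,v\rangle^2\le 2|A|\,\|v\|^2/T$ for every $v$.

*Proof.* Start with $U_0=\{0\}$. In step $a=1,\dots,T$, consider each index $\nu\in A$ that has not been settled. Let $\mathcal K$ be the projection of $\mathcal C_\nu$ onto $U_{a-1}^\perp$. We find $z\in\mathcal K$ such that
$$\|z\|\le\eta\qquad\text{or}\qquad\langle z,z'\rangle\ge\|z\|^2/2\ \text{ for all }z'\in\mathcal K .$$
The iteration of Gilbert (1966) does this. While both alternatives fail, take a violating $z'$ and replace $z$ by $z+\frac{\|z\|^2}8(z'-z)$. This lowers $\|z\|^2$ by at least $\|z\|^4/16\ge\eta^4/16$.

If $\|z\|\le\eta$, declare $\nu$ settled. Otherwise put $\psi^a_\nu=z/\|z\|$. This vector is orthogonal to $U_{a-1}$ and has inner product at least $\eta/2$ with every point of $\mathcal C_\nu$.

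Let $\Sigma_a=\frac1{|A|}\sum_\nu\psi^a_\nu\otimes\psi^a_\nu$, summed over the unsettled indices. Its trace is at most one. Let $E_a$ be the span of its eigenvectors with eigenvalue above $1/T$. Then $\dim E_a\le T$ and $E_a\perp U_{a-1}$. Set $U_a=U_{a-1}+E_a$.

Finally, let $U=U_T$, let $A'$ be the set of indices never settled, and let $\psi_\nu=\frac1T\sum_a\psi^a_\nu$. Items 1 and 2 are immediate. The spaces $E_a$ are mutually orthogonal, so Jensen's inequality gives
$$\frac1{|A|}\sum_{\nu\in A'}\langle\psi_\nu,v\rangle^2\le\frac1T\sum_a\langle v,\Sigma_av\rangle\le\frac1T\sum_a\Big(\|\Pi_{E_a}v\|^2+\frac{\|v\|^2}T\Big)\le\frac{2\|v\|^2}T.\qquad∎$$

**Definition 2.** A random vector $f$ *moves in $\mathcal C$ with range $\rho$* if $f=f_t$, where $t$ is uniform on an interval of length at least $\rho$, and on that interval
$$\|f_t\|\le1,\qquad \frac{f_{t'}-f_t}{t'-t}\in\mathcal C\quad(t\ne t').$$

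**Theorem 4 (Finding a Direction from One Point).** Let $L\in\mathbb N$ and $\rho,\eta,\delta\in(0,1/2]$. There is a number
$$M=N^{2/L}\Big(\frac{L\log(2N)}{\rho\eta\delta}\Big)^{O(L)}$$
such that the following holds. Algorithm 2 uses $L$ observations of $f$ with noise levels at least $1/M$, runs in time $N\operatorname{poly}(n,M)$, and outputs a subspace $U$ of dimension at most $M-1$. If $f$ moves in $\mathcal C_{\nu^*}$ with range $\rho$, then
$$\Pr[\operatorname{dist}(U,\mathcal C_{\nu^*})>\eta]\le4\delta .$$
The algorithm knows neither $\nu^*$ nor the curve.

> **Algorithm 2.** Set
> $$\zeta=\delta/L,\qquad \Lambda=2\sqrt{2\log(2N/\zeta)},\qquad B=\lceil5\Lambda/(\eta\zeta^2)\rceil,$$
> $$\Delta_\ell=\delta\rho B^{-\ell},\qquad\tau_\ell=\Delta_\ell/\zeta,\qquad T=\lceil16N^{1/L}/\Delta_L^2\rceil .$$
> Start with $A_0=[N]$. For $\ell=1,\dots,L$:
> 1. Apply Lemma 2 to $A_{\ell-1}$, obtaining $U^{(\ell)}$, $A'$ and $(\psi_\nu)$.
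> 2. Take a fresh $\tau_\ell$-observation $Z_\ell$.
> 3. Set $A_\ell=\{\nu\in A':|\langle\psi_\nu,Z_\ell\rangle|>\Lambda\tau_\ell\}$.
>
> Output $U=U^{(1)}+\dots+U^{(L)}$.

*Proof.* The resource bounds follow from $\dim U\le LT^2$ and $\tau_\ell\ge\Delta_L$.

Cut the range of $t$ into level-0 intervals of length $\Delta_0$ and a shorter remainder. The remainder has probability at most $\delta$, and we condition on avoiding it. Recursively cut each level-$(\ell-1)$ interval into $B$ level-$\ell$ intervals of length $\Delta_\ell$. Let $t_\ell$ be the left endpoint of the level-$\ell$ interval containing $t$.

Consider an ideal run in which $Z_\ell=f_{t_\ell}+\tau_\ell W_\ell$. Since $\|f_t-f_{t_\ell}\|\le\Delta_\ell$, for every $t$ the real and ideal runs are within total variation distance $\sum_\ell\Delta_\ell/\tau_\ell=\delta$. We prove two claims about each round of the ideal run.

**Claim 1.** The event $\nu^*\in A'\setminus A_\ell$ has probability at most $\zeta$.

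Condition on the level-$(\ell-1)$ interval containing $t$ and on $W_1,\dots,W_\ell$. This fixes $Z_1,\dots,Z_{\ell-1}$, and hence $A'$ and the tests of round $\ell$. The point $t_\ell$ remains uniform on $B$ points with spacing $\Delta_\ell$.

Suppose $\nu^*\in A'$. By Definition 2 and Item 2 of Lemma 2, the value $\langle\psi_{\nu^*},Z_\ell\rangle$ increases by at least $\eta\Delta_\ell/2$ from each of these points to the next. So it lies in $[-\Lambda\tau_\ell,\Lambda\tau_\ell]$ for at most $4\Lambda/(\eta\zeta)+1\le\zeta B$ of them.

**Claim 2.** With probability at least $1-\zeta$, we have $|A_\ell|\le|A_{\ell-1}|/(2N^{1/L})$.

The tests are independent of $W_\ell$. Except with probability $2Ne^{-\Lambda^2/8}=\zeta$, they all satisfy $|\langle\psi_\nu,W_\ell\rangle|\le\Lambda/2$. In that case every $\nu\in A_\ell$ has
$$|\langle\psi_\nu,f_{t_\ell}\rangle|>\Lambda\tau_\ell/2\ge\Delta_L/2 .$$
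By Item 3 of Lemma 2, there are at most $8|A_{\ell-1}|/(T\Delta_L^2)$ such indices. The choice of $T$ gives the claim.

With probability at least $1-2\delta$, neither failure occurs in any round. Then $|A_L|\le2^{-L}$, so $A_L$ is empty. The index $\nu^*$ was never removed by a test, so it was settled by Lemma 2 in some round. Adding the remainder and the total variation distance gives $4\delta$. ∎

### A.3 Products of Approximate Directions

The *box* of a vector $v\in[-1,1]^n$ is
$$\mathcal C(v)=\{w\cdot v: w\in[\alpha^{-2},1]^n\}.$$
From now on, the sets $\mathcal C_1,\dots,\mathcal C_N$ are boxes.

**Lemma 3.** For all $q\in\mathbb N$ and $\kappa>0$ there is a constant $C$ with the following property. Let $\rho,\beta,\gamma\in(0,1/2]$ and $K=N^\kappa(\rho\beta\gamma)^{-C}$. Using at most $K$ observations with noise levels at least $1/K$, and time $N\operatorname{poly}(n,K)$, one can compute a subspace $V$ with $\dim V\le K$. The run determines a family of *captured* boxes, closed under negation, such that:

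1. If $f$ moves in $\mathcal C_\nu$ with range $\rho$, then $\mathcal C_\nu$ is captured with probability at least $1-\gamma$.
2. Let $\mathcal B_1,\dots,\mathcal B_{q'}$ be captured boxes, with $q'\le q$ and repetitions allowed. Then there are $c_a\in\mathcal B_a$ such that, for every $\Gamma:\{\pm1\}^{q'}\to[-1,1]$,
$$\operatorname{dist}\big(\widetilde\Gamma(c_1,\dots,c_{q'}),V\big)\le\beta .$$

*Proof.* Put $\beta_0=\beta/(2^q(q+1))$. For $a=1,\dots,q$, run Algorithm 2 with $\delta=\gamma/(4q)$, with a number $L_a$ of rounds chosen below, and with accuracy $\eta_a$. Let $M_a$ be the deterministic bound of Theorem 4 for this run. The accuracies are defined recursively by
$$\eta_a=\frac{\beta_0}{H_1\cdots H_{a-1}},\qquad H_a=\frac{\sqrt{qM_a}}{\beta_0}.$$
Let $U_a$ be the output with the constant vector adjoined, so that $\dim U_a\le M_a$. Call a box captured if it is within distance $\eta_a$ of $U_a$ for every $a$. Item 1 follows from Theorem 4 and a union bound.

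For an orthonormal basis $(e_l)$ of $U_a$, the average of $\sum_le_l(p)^2$ over $p\in[n]$ is at most $M_a$. Let $G$ be the set of $p$ at which this sum is at most $H_a^2$ for every $a$. By Markov's inequality, $G$ omits at most a $\beta_0^2$ fraction of $[n]$. By Cauchy–Schwarz, every $u\in U_a$ satisfies $|u|\le H_a\|u\|$ on $G$. Define
$$V=\operatorname{span}\{\mathbf 1_G\,u_1\cdots u_q:\ u_a\in U_a\}.$$
Products of basis vectors span $V$, so $\dim V\le M_1\cdots M_q$.

Choose $c_a\in\mathcal B_a$ within distance $\eta_a$ of $U_a$, and put $c_a=\mathbf 1$ for $a>q'$. Let $u_a=\Pi_{U_a}c_a$, so that $\|u_a\|\le1$. Then
$$\mathbf 1_G(c_1\cdots c_q-u_1\cdots u_q)=\sum_{a=1}^q\mathbf 1_G\,u_1\cdots u_{a-1}(c_a-u_a)\,c_{a+1}\cdots c_q .$$
The $a$-th term has norm at most $H_1\cdots H_{a-1}\eta_a=\beta_0$. The part of $c_1\cdots c_q$ outside $G$ also has norm at most $\beta_0$. Hence $\operatorname{dist}(c_1\cdots c_q,V)\le(q+1)\beta_0$.

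The same bound holds when any of the factors are replaced by $\mathbf 1$. Since $\widetilde\Gamma$ has at most $2^q$ monomials, with coefficients in $[-1,1]$, Item 2 follows.

It remains to choose the $L_a$. Write $R=1/(\rho\beta\gamma)$. We show by induction on $a$ that, for every $\kappa>0$, there are constants $L_1,\dots,L_a$ and $C$ with
$$M_1\cdots M_a\le N^\kappa R^C .$$
This is trivial for $a=0$. For the inductive step, note that $1/\eta_a\le(q/\beta_0)^qM_1\cdots M_{a-1}$. Theorem 4 then gives
$$M_1\cdots M_a\le N^{2/L_a}\big(R\log(2N)\,M_1\cdots M_{a-1}\big)^{C'},$$
where $C'$ depends only on $q$ and $L_a$. First take $L_a=\lceil6/\kappa\rceil$. Then apply the induction hypothesis with $\kappa/(3C')$. Since $\log^{C'}(2N)=O(N^{\kappa/3})$, the step is complete. Enlarging $C$ gives all the stated resource bounds. ∎

### A.4 Main Result for Noisy and Incomplete LR

**Lemma 4 (Boosting).** Let $1/\mu\ge3$ be an integer, let $f\in[-1,1]^n$, and let $V$ be a known subspace of dimension at most $K$. Suppose that for every $\theta$ there is $v_\theta\in[-1,1]^n$ with $\operatorname{dist}(v_\theta,V)\le\mu^2$ and
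$$(f-\theta)\,v_\theta\ge|f-\theta|/2\quad\text{in every coordinate.}$$
Then $\mu^{-2}$ observations with $\tau^2=\mu^3/(3K)$ suffice to compute, in time $\operatorname{poly}(n,K,1/\mu)$, a vector $\widehat f\in[-1,1]^n$ with $\mathbf E\|\widehat f-f\|_1\le11\mu$.

*Proof.* Start with $u=0$. Given $u\in[-1,1]^n$, round its coordinates to multiples of $\mu$. Let $E_\theta$ be the resulting level sets, of which there are at most $3/\mu$, and put $V'=\sum_\theta\mathbf 1_{E_\theta}V$. Take a fresh observation $Z$, and let $u^+$ be $u+\Pi_{V'}(Z-u)$ clipped to $[-1,1]^n$. Clipping does not increase the distance to $f$, and $\tau^2\dim V'\le\mu^2$. So, conditionally on $u$,
$$\mathbf E\|f-u^+\|^2\le\|f-u\|^2-\|\Pi_{V'}(f-u)\|^2+\mu^2 .$$
Sum this over $\mu^{-2}$ steps. At a uniformly random step we get $\mathbf E\|\Pi_{V'}(f-u)\|^2\le2\mu^2$. Output the vector $u$ of that step.

To bound its error, let $v=\sum_\theta\mathbf 1_{E_\theta}v_\theta$. Then $\|v\|\le1$ and $\operatorname{dist}(v,V')\le\sqrt{3/\mu}\,\mu^2\le\mu$. Since $|u-\theta|\le\mu$ on $E_\theta$,
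$$\tfrac12\|f-u\|_1-2\mu\le\langle f-u,v\rangle\le\|\Pi_{V'}(f-u)\|+2\mu .$$
Therefore $\mathbf E\|f-u\|_1\le(2\sqrt2+8)\mu\le11\mu$. ∎

**Proof of Theorem 1.** Put $1/\mu=\lceil(8\alpha k^2/(\rho\phi\varepsilon\delta))^2\rceil$, and fix $i<j$. Conditionally on both labels surviving, $x$ has a law $\mathcal D_{ij}\ge\phi\,\mathcal D_x$ that does not depend on the perturbation. Let $y=1$ if $i$ precedes $j$, and $y=-1$ otherwise. Its regression function is
$$f(x)=2F_{ij}\big(m_i(x)-m_j(x)\big)-1 .$$
We first work with Gaussian observations on a fixed design.

*Capturing the features.* Apply Lemma 3 to the $2d$ boxes $\mathcal C(\pm x_s)$, with a small exponent $\kappa'$, with $\beta=\mu^2$ and $\gamma=\mu/(2r)$, and with $q=2rJ$. Here $J$ is an odd constant satisfying $2r\exp(-J/(2\alpha^4))\le1/4$.

Let $s\in S_i$, and condition on all coefficients other than $t_{is}$. As a function of $2\alpha t_{is}$, the vector $f$ moves in $\mathcal C(x_s)$ with range $\rho$, by the Spread Noise condition. For $s\in S_j$, it moves in $\mathcal C(-x_s)$ as a function of $2\alpha t_{js}$. By a union bound, with probability at least $1-\mu$, the box $\mathcal C(x_s)$ is captured for every $s\in S_i\cup S_j$. Assume that this happens.

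*The weak learner.* For any $\theta$, the sign $b_\theta$ of $f-\theta$ is a Boolean function of these at most $2r$ features. In Item 2 of Lemma 3, list each of their boxes $J$ times. Let $\Gamma$ take the majority in each group of $J$ signs and apply $b_\theta$ to the results.

At every design point, each random sign in the group of $s$ has mean $wx_s$ for some $w\ge\alpha^{-2}$. By Hoeffding's inequality, all the majorities equal the corresponding features with probability at least $3/4$. Hence $v_\theta=\widetilde\Gamma(c_1,c_2,\dots)$ satisfies $b_\theta v_\theta\ge1/2$ everywhere, and it is within distance $\mu^2$ of $V$.

Lemma 4 now applies. Including the event that capture fails, $\mathbf E\|\widehat f-f\|_1\le13\mu$.

*Prediction.* The whole computation is a $K$-procedure with $K\le d^{\kappa'}P^{C'}$ for a constant $C'$. Apply Lemma 1 for each value of the perturbation, with $n=\lceil(6K^3/\mu)^2\rceil$, and average over the perturbation. The expected absolute error is at most $14\mu$ under $\mathcal D_{ij}$, and so at most $14\mu/\phi$ under $\mathcal D_x$.

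For every $x$, the random intercept gives $\Pr[|m_i(x)-m_j(x)|\le\sqrt\mu]\le\sqrt\mu/\rho$. Outside this event, $f(x)$ has the sign of $m_i(x)-m_j(x)$ and $|f(x)|\ge2\sqrt\mu/\alpha$. By Markov's inequality, the pair is predicted wrongly with probability at most
$$\frac{\sqrt\mu}\rho+\frac{7\alpha\sqrt\mu}\phi\le\frac{\varepsilon\delta}{k^2}.$$
If all pairs are correct, sorting by wins returns $h(x)$. Thus the expected error of $\widehat h$ is at most $\varepsilon\delta/2$, and its error exceeds $\varepsilon$ with probability at most $\delta/2$.

*Resources.* Each pair uses the first $n-1$ examples that contain it. By a Chernoff bound, $O((n+\log(k/\delta))/\phi)$ samples suffice for all pairs, except with probability $\delta/2$. Prediction takes time $k^2d\operatorname{poly}(n,K)$, with an absolute degree. Taking $\kappa'$ to be a sufficiently small multiple of $\kappa$ completes the proof. ∎

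### A.5 Main Result for Monotone Feedback

We need a weak form of a result of Balcan et al. (2008), and include a short proof.

**Lemma 5.** Give the pair $i,j$ the weight $|m_i-m_j|$, where $m_1,\dots,m_k$ are real numbers. Sort the labels by their wins in any tournament. The resulting ranking misorders at most eight times as much weight as the tournament does.

*Proof.* By integrating over thresholds $u$, it suffices to count the misordered pairs between $I=\{i:m_i>u\}$ and $I^c$. Let $e_l$ be the number of such pairs that contain $l$ and that the tournament gets wrong. Let $a_i$ count the wins of $i\in I$ inside $I$, and let $b_j$ count the losses of $j\in I^c$ inside $I^c$.

The total numbers of wins of $i$ and $j$ are $a_i+|I^c|-e_i$ and $|I^c|-1-b_j+e_j$. If $j$ is placed before $i$, then $a_i+b_j<e_i+e_j$, and so $a_i<2e_j$ or $b_j<2e_i$.

In any tournament, at most $2z$ players have fewer than $z$ wins, for each integer $z\ge0$. The same holds for losses. So the ranking misorders at most $4\sum_le_l$ of these pairs, which is eight times the number the tournament gets wrong. ∎

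**Proof of Theorem 2.** Let $1/\mu$ be a sufficiently large integer, of order $\alpha^3/\varepsilon$. Fix $i<j$, and put $g=m_i-m_j$ and $f(x)=\Phi_{ij}(x,\mathbf m(x))$. By Condition 2,
$$f=\omega g\quad\text{with}\quad\omega(x)\in[\phi/\alpha,\phi\alpha].$$
Again we begin with Gaussian observations on a fixed design.

*Capturing the thresholds.* Let $\Theta$ consist of the midpoints of the $2/\mu$ intervals of length $\mu$ that tile $[-1,1]$. Apply Lemma 3 to the boxes $\mathcal C(\pm(x_s-\theta)/2)$, for $s\in[d]$ and $\theta\in\Theta$. Use $\beta=\phi\mu$, $\gamma=\rho\mu^2$, range $\phi\gamma\rho$, and a constant $q$ specified below.

Let $s\in S_i$ and $\theta\in\Theta$. Condition on $t_{i0}+\theta t_{is}$ and on all coefficients other than $t_{i0}$ and $t_{is}$. Then $m_i$ is a fixed function plus $t_{is}(x_s-\theta)$, and $t_{is}$ is uniform on an interval.

The variable $t_{i0}+\theta t_{is}$ ranges over a length of at most $4\rho$. So the interval for $t_{is}$ is shorter than $\gamma\rho$ with probability at most $4\rho\cdot\gamma\rho/(4\rho^2)=\gamma$. Otherwise, as a function of $2\alpha\phi t_{is}$, the vector $f$ moves in $\mathcal C((x_s-\theta)/2)$ with the required range. The case $s\in S_j$ is symmetric.

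There are at most $1/(2\rho\mu)$ pairs $(s,\theta)$ to consider, and each fails with probability at most $2\gamma$. So all their boxes are captured with probability at least $1-\mu$. Assume that this happens.

**Claim 3.** There is $v\in[-1,1]^n$ with $\operatorname{dist}(v,V)\le\beta$ and $|g|-gv=O(\alpha\mu)$ in every coordinate.

The coefficients of the affine perturbation of $g$ have absolute sum at most $1/4$. Hence $g$ is the expectation of a random function that is bounded by $2$, is $3\alpha$-Lipschitz, and depends on at most $2r+1$ coordinates of $S_i\cup S_j$. Let $g'$ be the average of $\mu^{-2}$ independent copies of this function. Then $\mathbf E|g'(x)-g(x)|\le2\mu$ for every $x$.

For each coordinate $s$ used by $g'$ and each $\theta\in\Theta$, list the box $\mathcal C((x_s-\theta)/2)$ an odd number $J$ of times. The list has length at most $q=2(2r+1)\mu^{-3}J$. Define $\Gamma$ as follows. Take the majority in each group, let $\widetilde x_s$ be the average of the majorities belonging to $s$, and output the sign of $g'(\widetilde x)$.

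Fix a design point, and draw independent signs with the means provided by Lemma 3. If $|x_s-\theta|\ge\mu$, the corresponding majority differs from the sign of $x_s-\theta$ with probability at most $\exp(-J\mu^2/(8\alpha^4))$. Choose the constant $J$ so that all these majorities are correct with probability at least $1-\mu$.

On that event $|\widetilde x_s-x_s|\le3\mu$ for every coordinate used, because at most two thresholds lie at distance less than $\mu$ from $x_s$. Consequently,
$$\mathbf E\big[\,|g(x)|-g(x)\operatorname{sgn}g'(\widetilde x)\big]\le2\,\mathbf E|g'(\widetilde x)-g(x)|=O(\alpha\mu).$$
Let $v$ be the average of $\widetilde\Gamma(c_1,c_2,\dots)$ over the choice of $g'$. The distance to $V$ is a convex function, so the claim follows.

*Prediction.* Take a fresh observation $Z$ with $\tau=\beta/\sqrt K$. Let $\widehat v$ maximize $\langle\Pi_VZ,u\rangle$, to additive error $\beta$, over the convex set
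$$\{u\in[-1,1]^n:\operatorname{dist}(u,V)\le\beta\}.$$
This set contains $[-\beta,\beta]^n$, so the maximization takes polynomial time. Every feasible $u$ satisfies
$$|\langle\Pi_VZ,u\rangle-\langle f,u\rangle|\le\beta+\tau\|\Pi_VW\| .$$
Hence $\mathbf E\langle f,v-\widehat v\rangle\le5\beta$. Together with Claim 3, this gives
$$\mathbf E\big[\|f\|_1-\langle f,\widehat v\rangle\big]=O(\phi\alpha^2\mu).$$
The vector $|f|-f\widehat v$ is nonnegative, and it is at least $\phi|g|/\alpha$ wherever $g\widehat v\le0$. So the expected average of $|g|\,\mathbf 1\{g\widehat v\le0\}$ is $O(\alpha^3\mu)$. The event that capture fails adds at most $2\mu$.

Lemma 1 with $n=\lceil(6K^3/\mu)^2\rceil$ transfers this bound to a fresh point. Sorting by wins and applying Lemma 5 gives $\mathbf E\operatorname{reg}(\widehat h)=O(\alpha^3\mu)\le\varepsilon$. Since $q$ depends only on $r,\alpha$ and $\varepsilon$, the resources are bounded as in Theorem 1. ∎

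### A.6 Lower Bounds

**Proof of Theorem 3.** For Part 1, let $b$ be any $\pm1$-valued $r$-junta. Take $\bar m_1=(1+b)/2$ and $\bar m_2=1/2$, with $S_2=\emptyset$. The perturbation changes $m_1-m_2$ by at most $1/4$, so the noiseless ranking is always $b$.

For Part 2, use the same scores with $b=\chi_S$, and let $\xi_2-\xi_1$ be uniform on $[-2,2]$. Put $d_0=\min\{d,\lfloor1/(8\rho)\rfloor\}$. Greedy packing gives a family $\mathcal S$ of $r$-subsets of $[d_0]$ whose pairwise symmetric differences exceed $4$, with
$$|\mathcal S|\ge\binom{d_0}r\Big/(3r^2d_0^2)=\Omega_r(d_0^{\,r-2}).$$

The adversary draws $S$ uniformly from $\mathcal S$, and independent uniform numbers $t_s\in[-\rho,\rho]$ for $s\in[d_0]\setminus S$. It sets
$$\ell_{\rm out}=\sum_{s\in[d_0]\setminus S}t_sx_s,$$
so that $|\ell_{\rm out}|\le1/8$. It takes $\mathcal D_x$ to have density $1+2\chi_S\ell_{\rm out}$ with respect to the uniform measure. The perturbation, drawn afterwards, contributes
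$$\ell_{\rm in}=t_{10}-t_{20}+\sum_{s\in S}t_{1s}x_s,$$
with $|\ell_{\rm in}|\le1/4$. The function $\ell=\ell_{\rm in}+\ell_{\rm out}$ has the same law for every $S$, so it is independent of $S$.

Encode the observed ranking by $y\in\{\pm1\}$. With respect to the uniform measure, the pair $(x,y)$ has density
$$(1+2\chi_S\ell_{\rm out})\Big(1+\frac{y\chi_S}4+\frac{y\ell_{\rm in}}2\Big)=1+\frac{y\ell}2+e_S,$$
where
$$e_S=\chi_S\Big(2\ell_{\rm out}+\frac y4+y\,\ell_{\rm in}\ell_{\rm out}\Big).$$
Condition on $\ell$ and on the learner's randomness. Each $e_S$ is bounded by one. Its Fourier support in $x$ consists of sets within symmetric difference $2$ of $S$. So the functions $e_S$, $S\in\mathcal S$, are mutually orthogonal.

Answer every query according to the density $1+y\ell/2$. By Bessel's inequality, each answer is valid for all but $\tau^{-2}$ of the sets $S$. Hence, for all but $Q/\tau^2$ sets, a valid oracle makes the learner output one and the same hypothesis $\widehat h$, which we view as $\pm1$-valued.

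The target is $\chi_S$. Error at most $1/4$ under $\mathcal D_x$ requires
$$\tfrac12\le\mathbf E_{\rm unif}[\widehat h\chi_S]+2\,\mathbf E_{\rm unif}[\widehat h\,\ell_{\rm out}]\le\mathbf E_{\rm unif}[\widehat h\chi_S]+\tfrac14 .$$
By Parseval's identity, this holds for at most $16$ sets $S$. The success probability is therefore at most $(Q/\tau^2+16)/|\mathcal S|$. If it is at least $1/2$, then $Q/\tau^2\ge|\mathcal S|/34$. ∎
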